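\documentclass[11pt]{article}

\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informaltheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\blank}{\square}
\newcommand{\one}{\mathbf 1}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\halt}{\mathrm{halt}}
\newcommand{\abs}{\mathrm{abs}}
\newcommand{\vote}{\mathrm{vote}}
\newcommand{\eps}{\varepsilon}

\title{Opacity and Occam's Razor for Turing Machines}
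\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the local loss landscape of a noisy Turing machine can hide the algorithm it implements, and we determine when the learning coefficient measures description length. Every halting program can be completed, using transitions it never executes, to a machine whose local susceptibility matrix approaches a rank-one matrix determined by the labels as the time limit grows. In a model with states $Q$ and alphabet $\Sigma$ the learning coefficient then lies between $|Q|-1$ and $|Q|+|\Sigma|+o(1)$, whatever the program computes. Every machine on which the posterior concentrates corrects single errors in all but $O(|\Sigma|)$ of its instructions. If the accept and reject states are instead made irrevocable, the least learning coefficient of a target of Kolmogorov complexity $K$ is $\Theta(K/\log K)$. The proofs rest on an exact formula for the local learning coefficient of any Turing machine, computable in polynomial time.
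\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

We ask how much of an algorithm is visible in the singularity it determines, and which algorithms Bayesian inference selects. The setting is the learning problem for noisy Turing machines of \cite{CMW21,MT25}, in which Snikkers, Salazar, Murfet and Troiani \cite{SSMT26} recently showed that susceptibilities detect certain kinds of program structure.

Fix an alphabet $\Sigma$ and a set of states $Q$. A noisy machine has a probability distribution in place of each entry of its transition table, so it is a point of
\[
  W=\prod_{(\sigma,q)\in\Sigma\times Q}\Delta\Sigma\times\Delta Q\times\Delta\{L,S,R\}.
\]
Each instruction has $n:=|\Sigma|+|Q|$ parameters, and $W$ has dimension $d:=n|\Sigma||Q|$. Let $y$ label a finite set $I$ of inputs as accepted ($+$) or rejected ($-$), and let $h_x(w)$ be the probability that $w$ is in the wrong state after $T$ steps on input $x$. The loss is
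\[
  H(w)=\sum_{x\in I}q(x)\,h_x(w)^2 .
\]
An ordinary machine $M$ that computes $y$ has a code $[M]$ which is a vertex of $W$ and a zero of $H$. The integral of $e^{-\beta H}$ over a small neighbourhood of $[M]$ is $\beta^{-\lambda([M])+o(1)}$, where $\lambda([M])$ is the \emph{local learning coefficient} \cite{Wat09}. The inverse temperature $\beta$ plays the role of the sample size, so the posterior prefers solutions with small local learning coefficient. The least value over all zeros of $H$ is the \emph{learning coefficient} $\lambda$.

Two hypotheses have guided work on this model. The first is that the geometry of $H$ at $[M]$ reflects the internal structure of $M$, and that susceptibilities can extract this structure \cite{MT25,BWHM26,SSMT26}. The second is that $\lambda$ is a refined form of description length, so that the posterior applies a version of Occam's razor \cite{CMW21,MT25}; see \cite{TM26} for a related comparison with Solomonoff induction. The theorems behind these hypotheses each go in one direction. In \cite{SSMT26}, path separation and symmetry are shown to constrain the susceptibility matrix. Clift, Murfet and Wallbridge \cite{CMW21} prove
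\begin{equation}\label{eq:cmw}
  \lambda\le \tfrac12\, n\,\mathfrak c ,
\end{equation}
where $\mathfrak c$ is the least product of the numbers of symbols and states used by a solution. Murfet and Troiani \cite{MT25} prove $\lambda([M])\le d/(2(r+1))$ for a machine that corrects every pattern of at most $r$ errors. This suggests that error correction might compete with brevity.

We show that error correction is available to every program and that it wins this competition. This limits both hypotheses. We then show that one change to the model restores the second of them in a sharp form.

\subsection{Voting and opaque susceptibilities}

Let $P$ be a program which computes $y$ within $T_0$ steps and leaves two symbols of $\Sigma$ unused. On halting it writes its verdict under the head and stays there. Some entries of the transition table are never consulted, and we may fill them in as we like. The conventional choice leaves the state unchanged, and gives a machine $P^\abs$. We fill them with a majority vote between the state and the scanned square, and obtain a machine $P^\vote$ (Table~\ref{tab:vote}). The two machines have identical runs on every input. Put
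\begin{equation}\label{eq:k}
  k:=1+\Bigl\lfloor\frac{T-T_0}{3}\Bigr\rfloor,\qquad \eps:=\frac{d}{2k},
\end{equation}
so that $\eps\to0$ as the time limit $T$ grows.

\begin{informaltheorem}[Informal]
There are linear forms $\ell_+,\ell_-$, the same for every program $P$, such that near $[P^\vote]$
\[
  h_x(w)=\ell_{y(x)}(w)\bigl(1+O(|w|)\bigr)+O(|w|^k)\qquad(x\in I),
\]
where $|w|$ is the distance to $[P^\vote]$. At low temperature the local susceptibility matrix of $P^\vote$, rescaled by $\beta^2$, is within $10n\eps$ of an explicit rank-one matrix which sees only the labels. Theorems~\ref{thm:normal} and~\ref{thm:opaque} give the precise statements.
\end{informaltheorem}

So two machines with the same runs can have very different singularities, while two unrelated algorithms for one task can have susceptibility matrices as close as we please.

The vote is a variant of the three-state approximate majority protocol of Angluin, Aspnes and Eisenstat \cite{AAE08}, and the idea of restoring a signal by majority goes back to von Neumann \cite{vN56}. It applies here because the model samples the state and the scanned square independently at each step, so that a stationary head behaves like a large population. An error that is visible only at order $T$ appears in a one-parameter example in \cite[Appendix~C]{SSMT26}. The theorem says that every instruction of every program can be made to behave in this way.

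\subsection{The machines preferred by the posterior}

Call a solution $M$ \emph{dominant} if $\lambda([M])=\lambda$. We prove that the posterior concentrates on dominant machines and mixtures of them (Corollary~\ref{cor:classical}).

\begin{informaltheorem}[Informal]
If some program as above computes $y$, then
\[
  |Q|-1\ \le\ \lambda\ \le\ |Q|+|\Sigma|+\eps .
\]
Every dominant machine corrects all patterns of at most $r$ errors outside a set of $O(r(|\Sigma|+\eps))$ instructions. In contrast, a program $P$ that uses $U$ instructions has $\lambda([P^\abs])\ge|Q|-1+U/2$. See Theorem~\ref{thm:collapse} and Corollary~\ref{cor:odds}.
\end{informaltheorem}

For a fixed alphabet this determines $\lambda$ up to an additive constant, and the answer does not involve the target. With $5$ symbols and $1000$ states, for example, $999\le\lambda\le1006$ for all large $T$, while the right-hand side of \eqref{eq:cmw} can exceed $10^6$. Once a target needs more than about $2|\Sigma|$ instructions, the posterior prefers the longest program with a vote to the shortest program without one.

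\subsection{Irrevocable verdicts and Kolmogorov complexity}

The vote requires that a machine can leave its accept and reject states. Let $W^\halt\subseteq W$ be the face on which it cannot, even in the presence of noise. This restriction is among those imposed in the experiments of \cite{SSMT26}.

\begin{informaltheorem}[Informal]
Let $y$ have Kolmogorov complexity $K$. The infimum of the learning coefficient over all choices of $\Sigma$, $Q$ and $T$ is
\[
  \Theta\Bigl(\frac{K}{\log K}\Bigr)\ \text{ on } W^\halt,
  \qquad
  O\Bigl(\sqrt{\frac{K}{\log K}}\Bigr)\ \text{ on } W.
\]
The precise statement is Theorem~\ref{thm:kolmogorov}.
\end{informaltheorem}

On $W^\halt$ this gives a two-sided form of the relation between learning coefficient and Kolmogorov complexity proposed in \cite{CMW21}. For the machines used in the proof, \eqref{eq:cmw} gives only the upper bound $O((K/\log K)^{3/2})$.

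\subsection{Further contributions and scope}

All three results come from Theorem~\ref{thm:cover}, which expresses the local learning coefficient of any solution as the value of a covering linear program. The bound of \cite{MT25} quoted above corresponds to a constant feasible point of this program. The method is that of Newton polyhedra \cite{Var76,Lin17}. It applies with no nondegeneracy assumption because the model can be written without subtraction. It follows that $\lambda$ is always attained at an ordinary Turing machine, and that $\lambda([M])$ can be computed exactly in polynomial time.

Our statements are local and asymptotic, and the neighbourhoods and temperatures at which they take effect depend on the program. Opacity is a statement about magnitudes. Exact Taylor coefficients can still depend on $P$, and so can the small columns of the susceptibility matrix if they are rescaled to unit variance. We do not determine where $\lambda$ lies in the interval above, nor claim that $P^\vote$ is itself dominant. Finally, the constructions use the independent resampling built into the model of \cite{CMW21,MT25,SSMT26}. Fault tolerance for a machine with a single random trajectory is a different problem, studied in \cite{CG21}.

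\section{Noisy Turing machines}\label{sec:setup}

This section fixes the model and collects the facts from singular learning theory that we use.

\subsection{The relaxed step}

The alphabet $\Sigma$ contains a blank $\blank$, and $Q$ contains distinct initial, accept and reject states $q_0,q_+,q_-$. The states $q_\pm$ are \emph{terminal}. We identify $D=\{L,S,R\}$ with $\{-1,0,1\}$. A \emph{tuple} is a pair $j=(\sigma,q)\in\Sigma\times Q$, and a point $w\in W$ assigns to it distributions $w_{j,\Sigma}$, $w_{j,Q}$ and $w_{j,D}$. The simplex factors of $W$ are its \emph{components}, and the individual probabilities, such as $w_{j,Q}(q')$, are its \emph{entries}.

\begin{definition}\label{def:step}
A \emph{noisy configuration} consists of a state distribution $s\in\Delta Q$ and tape distributions $c_i\in\Delta\Sigma$ for $i\in\mathbb Z$, with the head at $0$. The tuple $j=(\sigma,q)$ has \emph{match weight} $\mu_j=c_0(\sigma)s(q)$. Fix an order on the tuples and put
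\[
  \nu_j=\mu_j\quad(\text{lookup UTM}),\qquad
  \nu_j=\mu_j\prod_{l>j}(1-\mu_l)\quad(\text{staged UTM}).
\]
The \emph{no-op weight} $\nu_X=1-\sum_j\nu_j$ is $0$ in the first case and $\prod_l(1-\mu_l)$ in the second. One step of $w$ produces the configuration $(s',(c_i'))$ given by
\begin{equation}\label{eq:step}
\begin{aligned}
  \tilde c_0&=\sum_j\nu_jw_{j,\Sigma}+\nu_Xc_0,
  &\qquad s'&=\sum_j\nu_jw_{j,Q}+\nu_Xs,\\
  \mathbf d&=\sum_j\nu_jw_{j,D}+\nu_X\delta_S,
  & c_i'&=\sum_{z\in D}\mathbf d(z)\,\tilde c_{i+z},
\end{aligned}
\end{equation}
where $\tilde c_i=c_i$ for $i\ne0$ and $\delta_S$ is the point mass at $S$.
\end{definition}

These are the two cycle maps computed in \cite[Appendix~A]{SSMT26}, and the staged one is the model of \cite{CMW21,MT25}. \emph{Results below hold for both unless they are marked ``lookup''.} In both cases
\begin{equation}\label{eq:nu}
  0\le\nu_j\le\mu_j,\qquad \nu_X\le1-\mu_j,\qquad \mu_j=1\implies\nu_j=1 .
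\end{equation}

Fix a finite set $I\subseteq\Sigma^*$, a distribution $q(x)$ on $I$ with full support, and a target $y\colon I\to\{+,-\}$ taking both values. Write $I_\pm=y^{-1}(\pm)$ and $\pi_\pm=\sum_{x\in I_\pm}q(x)$. Starting from the deterministic configuration with state $q_0$ and input $x$, run $T\ge1$ steps and set $h_x(w)=1-s(q_{y(x)})$. Let $W_0$ be the zero set of $H=\sum_xq(x)h_x^2$. A \emph{classical solution} is a machine $M$ with $[M]\in W_0$.

\subsection{Learning coefficients}

A \emph{face} $V$ of $W$ is a product of faces of its components. One example is
\[
  W^\halt:=\{w\in W: w_{(\sigma,q_\pm),Q}(q_\pm)=1\text{ for all }\sigma\in\Sigma\text{ and both signs}\}.
\]

\begin{definition}
The \emph{local learning coefficient} of $w\in V\cap W_0$ in $V$ is the number $\lambda_V(w)$ such that
\[
  \operatorname{Vol}\{v\in N:H(v)\le t\}=t^{\lambda_V(w)+o(1)}\qquad(t\to0)
\]
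for every sufficiently small neighbourhood $N$ of $w$ in $V$. Equivalently, $\int_Ne^{-\beta H}=\beta^{-\lambda_V(w)+o(1)}$. We put $\lambda_V=\min_w\lambda_V(w)$, omit the subscript when $V=W$, and write $\lambda^\halt$ for $\lambda_{W^\halt}$.
\end{definition}

This is the real log canonical threshold of $H$, taken to be $0$ when $H$ vanishes identically. It is the learning coefficient of the statistical model of \cite{MT25}, whose Kullback--Leibler divergence is comparable to $H$ near $W_0$ \cite[Lemma~2.11]{MT25}. Two functions are \emph{comparable}, written $\asymp$, if each is at most a constant multiple of the other. The unsmoothed log-loss is comparable to $\sqrt H$ near $W_0$, so using it would double every coefficient.

We use one standard fact. Let $\Omega$ be a face, or a closed box in a face, which meets $W_0$ and on which $H\not\equiv0$. Let $\varphi$ be a smooth positive prior on $\Omega$. Then
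\[
  Z(\beta)=\int_\Omega e^{-\beta H}\varphi\ \sim\ c\,\beta^{-\lambda_\Omega}(\log\beta)^{\theta-1}\qquad(\beta\to\infty)
\]
for some $c>0$ and $\theta\ge1$, where $\lambda_\Omega>0$ is the least local coefficient in $\Omega$ \cite[Proposition~2.5 and Theorem~2.10]{Lin17}. All derivatives of $Z$ are monotone. Applying the monotone density theorem \cite[\S1.7]{BGT87} repeatedly, the \emph{Gibbs distribution} $p_\beta\propto e^{-\beta H}\varphi$ satisfies
\begin{equation}\label{eq:moments}
  \E\bigl[(\beta H)^r\bigr]\longrightarrow\lambda_\Omega(\lambda_\Omega+1)\cdots(\lambda_\Omega+r-1)\qquad(r=1,2,\dots).
\end{equation}
This also holds, trivially, when $H\equiv0$. As in \cite{SSMT26}, the Gibbs distribution is the form of the posterior with which we work.

\subsection{Components and susceptibilities}

Let $M$ be a classical solution. The \emph{slice} along a component $C$ is the face on which every other component agrees with $[M]$. We write $\lambda_C$ for the local learning coefficient of $[M]$ in this slice, and $\E_C$ for expectation under the Gibbs distribution on the slice. The prior on the slice is the restriction of $\varphi$, or the factor at $C$ when $\varphi$ is a product.

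\begin{definition}
The (renormalised) \emph{susceptibility} of $M$ at the input $x$ and the component $C$ is
\begin{equation}\label{eq:chi}
  \tilde\chi_x^C:=-\E_C\bigl[H\,(h_x^2-H)\bigr]+\E_C[H]\;\E\bigl[h_x^2-H\bigr].
\end{equation}
We measure a column by $\|\tilde\chi^C\|:=\sum_xq(x)\,|\tilde\chi_x^C|$.
\end{definition}

This is the quantity of \cite[\S5.2]{SSMT26}, for the loss $H$. Up to a ratio of partition functions, it is the response of the loss on the slice to an increase in the weight of $x$. Since $\sum_xq(x)|h_x^2-H|\le2H$, we have
\begin{equation}\label{eq:column}
  \|\tilde\chi^C\|\le2\,\E_C[H^2]+2\,\E_C[H]\,\E[H].
\end{equation}

\section{Structures in Turing machines}\label{sec:structures}

We introduce \emph{covers}, which measure how fragile a solution is. We then describe two ways of making a program less fragile, \emph{votes} and \emph{ladders}.

\subsection{Syndromes and covers}

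Call a function on $W$ \emph{subtraction-free} if it can be written as a polynomial in the entries with non-negative coefficients.

\begin{lemma}\label{lem:positive}
On every input and at every time, the probabilities $s(q)$ and $c_i(\sigma)$ are subtraction-free. So are the $h_x$, and they are computed from the entries and the constants $0,1$ by a circuit of additions and multiplications of size polynomial in $|\Sigma|$, $|Q|$, $|I|$ and $T$.
\end{lemma}

\begin{proof}
Substitute $1-\mu_l=\sum_{j\ne l}\mu_j$ in Definition~\ref{def:step}, use induction on the time, and write $h_x=\sum_{q\ne q_{y(x)}}s(q)$. Only squares within distance $T$ of the head can affect the final state.
\end{proof}

\begin{definition}\label{def:cover}
Let $V$ be a face and $w\in V\cap W_0$. An \emph{error} at $w$ is an entry that vanishes at $w$ but not identically on $V$. Let $\mathcal E$ be the set of errors. Expand each $h_x$ as in Lemma~\ref{lem:positive} and delete the monomials that vanish identically on $V$. The vector $a\in\mathbb N^{\mathcal E}$ of exponents of the errors in a remaining monomial is a \emph{fatal syndrome}. A \emph{cover} is a vector $u\in\mathbb R_{\ge0}^{\mathcal E}$ such that
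\[
  \langle u,a\rangle\ge1\quad\text{for every fatal syndrome }a,
\]
and its \emph{cost} is $\sum_iu_i$.
\end{definition}

The term follows the error syndromes of \cite{MT25}, though we record only how often each error occurs. At a classical solution the errors $(w_i)_{i\in\mathcal E}$ are coordinates on $V$ centred at $[M]$, and we put $|w|=\sum_iw_i$. When $V=W$ each tuple has $n$ errors. An error $i$ is \emph{fatal} if $\partial_ih_x([M])>0$ for some $x$. The $i$-th unit vector is then a fatal syndrome, so every cover has $u_i\ge1$.

\begin{remark}\label{rem:order}
Fix a classical solution in $V$ and weights $u\ge0$ on its errors. For a subtraction-free $f$, let $\ord_uf$ be the least value of $\langle u,a\rangle$ over the monomials of $f$ on $V$, or $\infty$ if there are none. Along the curve $w_i=t^{u_i}/n$ the entries that equal $1$ at $[M]$ stay bounded away from zero, so $f\asymp t^{\ord_uf}$ as $t\to0$. Thus $\ord_u$ does not depend on the expansion of $f$. It reverses inequalities, sends sums to minima and sends products to sums. If $f([M])=0$ then $\ord_uf\ge\min_iu_i$. The weights form a cover exactly when $\ord_uh_x\ge1$ for all $x$.
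\end{remark}

\subsection{Programs and votes}

\begin{definition}
A \emph{program} $P$ consists of finite sets $\Sigma_0\ni\blank$ and $Q_0\ni q_0$ together with a map
\[
  \Sigma_0\times Q_0\longrightarrow(\Sigma_0\times Q_0\times D)\sqcup\{\halt_+,\halt_-\}.
\]
It \emph{computes $y$ in time $T_0$} if $I\subseteq\Sigma_0^*$ and its run on each $x\in I$ ends with $\halt_{y(x)}$ after at most $T_0$ steps. We write $U(P)$ for the number of its instructions consulted in these runs.
\end{definition}

We say that $P$ \emph{fits} the model if $\Sigma=\Sigma_0\sqcup\{a_+,a_-\}$ and $Q=Q_0\sqcup\{q_+,q_-\}$. A smaller program can be padded with unreachable instructions until it fits.

\begin{definition}\label{def:completions}
Let $P$ fit the model. Its two \emph{completions} agree with $P$ on $\Sigma_0\times Q_0$, where they execute $\halt_\pm$ as $(a_\pm,q_\pm,S)$. On the remaining tuples, the \emph{absorbing completion} $P^\abs$ has $(\sigma,q)\mapsto(\sigma,q,S)$, and the \emph{voting completion} $P^\vote$ follows Table~\ref{tab:vote}.
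\end{definition}

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
 & $q_+$ & $q\in Q_0$ & $q_-$\\
\midrule
$a_+$ & $(a_+,q_+,S)$ & $(a_+,q_+,S)$ & $(\blank,q_0,S)$\\
$\sigma\in\Sigma_0$ & $(a_+,q_0,S)$ & the program $P$ & $(a_-,q_0,S)$\\
$a_-$ & $(\blank,q_0,S)$ & $(a_-,q_-,S)$ & $(a_-,q_-,S)$\\
\bottomrule
\end{tabular}
\caption{\textbf{The voting completion.} Rows are scanned symbols and columns are states. Opposite verdicts cancel, and an unopposed verdict spreads. A classical run consults only the three diagonal cells.}
\label{tab:vote}
\end{table}

If $P$ computes $y$ in time $T_0$, then from time $T_0$ onwards both completions rest at the \emph{verdict tuple} $(a_{y(x)},q_{y(x)})$, with symbols of $\Sigma_0$ on all other squares. The six components of the two verdict tuples are the \emph{verdict components}. Let $B_\pm$ be the set of the $n$ errors of $(a_\pm,q_\pm)$, and define
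\begin{equation}\label{eq:ell}
  \ell_\pm(w):=\sum_{i\in B_\pm}w_i\;+\;w_{(a_\pm,q_\pm),\Sigma}(a_\mp)\;+\;2\,w_{(a_\pm,q_\pm),Q}(q_\mp).
\end{equation}

\subsection{Ladders}

In $W^\halt$ a wrong verdict cannot be withdrawn, so the evidence for a verdict has to be amplified before it is delivered.

\begin{definition}\label{def:ladder}
Let $m=\lceil\log_2n\rceil$. Suppose that $\Sigma\setminus\Sigma_0$ contains $2m+2$ distinct symbols $a_r^\pm$ and that $Q\setminus Q_0$ contains $2m+2$ distinct states $p_r^\pm$, for $0\le r\le m$, with $p_m^\pm=q_\pm$. These symbols and states are \emph{tokens}, of \emph{level} $r$ and the indicated sign. The \emph{ladder machine} of $P$ agrees with $P$ on $\Sigma_0\times Q_0$, executes $\halt_\pm$ as $(a_0^\pm,p_0^\pm,S)$, and has
\begin{align*}
  (a_r^\pm,p_r^\pm)&\mapsto(a_{r+1}^\pm,p_{r+1}^\pm,S)&&(r<m),\\
  (a_m^\pm,q)&\mapsto(a_m^\pm,q_\pm,S)&&(q\text{ not terminal}),\\
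  (\sigma,q_\pm)&\mapsto(\sigma,q_\pm,S)&&(\sigma\in\Sigma).
\end{align*}
Every other tuple is sent to $(\blank,q_0,S)$. Its code lies in $W^\halt$.
\end{definition}

\section{Theorems}\label{sec:theorems}

We first compute learning coefficients from covers. We then apply the formula to the voting completion, to dominant machines, and to the ladder machine.

\subsection{Learning coefficients from covers}

\begin{theorem}\label{thm:cover}
Let $V$ be a face and $w^*\in V\cap W_0$. Then $\lambda_V(w^*)=\tau/2$, where $\tau$ is the least cost of a cover at $w^*$ in $V$.
\end{theorem}

\begin{proof}
Near $w^*$ use as coordinates the errors, which range over $[0,\rho]^{\mathcal E}$ for a small $\rho\le1$, together with coordinates along the smallest face containing $w^*$. Entries that are positive at $w^*$ are bounded away from zero on such a neighbourhood. There is no cancellation between monomials, so
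\[
  H(w)\asymp G(w):=\max_a\prod_{i\in\mathcal E}w_i^{2a_i},
\]
where $a$ ranges over the fatal syndromes. If there are none then $H\equiv0$ and $\tau=0$. Otherwise they are all nonzero, since $H(w^*)=0$, and so covers exist. We estimate the volume of $\{G\le t\}$ in $[0,\rho]^{\mathcal E}$ for $0<t<1$.

If $u$ is a cover of cost $\tau$, then $G\le t$ on the box $w_i\le\rho\,t^{u_i/2}$, which has volume $\rho^{|\mathcal E|}t^{\tau/2}$. Conversely, suppose $G(w)\le t$ with all $w_i>0$. Then $u_i=2\log w_i/\log t$ is a cover, so $\prod_iw_i\le t^{\tau/2}$. This inequality cuts out a subset of the unit cube of volume $O\bigl(t^{\tau/2}(1+|\log t|)^{|\mathcal E|}\bigr)$.
\end{proof}

\begin{corollary}\label{cor:classical}
Suppose that $W_0$ is not empty.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For each face $V$ meeting $W_0$, the coefficient $\lambda_V$ is attained at a classical solution.
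\item For a smooth positive prior on $W$, the Gibbs measure of any neighbourhood of the set $W^*=\{w\in W_0:\lambda(w)=\lambda\}$ tends to $1$ as $\beta\to\infty$. Each point of $W^*$ lies in a face all of whose vertices are dominant.
\item For a classical solution $M$, the number $\lambda([M])$ can be computed exactly in time polynomial in $|\Sigma|$, $|Q|$, $|I|$ and $T$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $w\in V\cap W_0$, and let $[M]$ be a vertex of the smallest face containing $w$. Every error at $w$ is an error at $[M]$, and every monomial of $h_x$ on $V$ contains such an error. So $M$ is a classical solution. A cover at $w$, extended by zero, is a cover at $[M]$, and hence $\lambda_V([M])\le\lambda_V(w)$. This proves (i) and the second claim of (ii).

A compact set disjoint from $W^*$ is covered by finitely many neighbourhoods, on each of which $\int e^{-\beta H}=O(\beta^{-\lambda'})$ for some $\lambda'>\lambda$. Since $Z(\beta)=\beta^{-\lambda+o(1)}$, this proves the first claim of (ii).

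For (iii), take variables $u\ge0$ and one further variable $z_g$ for each gate $g$ of the circuit of Lemma~\ref{lem:positive}. At an input gate impose $z_g\le u_i$ if it is the error $i$, no constraint if it is the constant $0$, and $z_g\le0$ otherwise. At a sum $g=g'+g''$ impose $z_g\le z_{g'}$ and $z_g\le z_{g''}$. At a product $g=g'g''$ impose $z_g\le z_{g'}+z_{g''}$. At each output $h_x$ impose $z_g\ge1$. By induction any feasible point has $z_g\le\ord_ug$, so $u$ is a cover. Conversely, if $u$ is a cover then $z_g=\min\{1,\ord_ug\}$ is feasible. Thus $\tau$ is the value of a linear program of polynomial size with coefficients in $\{0,\pm1,\pm2\}$.
\end{proof}

The components of a machine share its learning coefficient, and the share of each component bounds its susceptibilities.

\begin{lemma}\label{lem:budget}
Let $M$ be a classical solution. Then $\sum_C\lambda_C\le\lambda([M])$. Moreover, for a smooth positive prior on $W$ or on a box $[0,\rho]^d$ at $[M]$,
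\[
  \limsup_{\beta\to\infty}\ \beta^2\|\tilde\chi^C\|\le2\lambda_C\bigl(1+2\lambda([M])\bigr).
\]
\end{lemma}

\begin{proof}
The fatal syndromes in the slice along $C$ are the fatal syndromes in $W$ that are supported on $C$. A cover in $W$ therefore restricts to a cover in each slice, and the costs of the restrictions add up to its cost. Theorem~\ref{thm:cover} gives the first claim.

The exponents $\lambda_\Omega$ governing $\E_C$ and $\E$ are at most $\lambda_C$ and $\lambda([M])$ respectively. By \eqref{eq:moments} and \eqref{eq:column} the limit superior is at most $2\lambda_C(\lambda_C+1)+2\lambda_C\lambda([M])$. Now use $\lambda_C\le\lambda([M])$.
\end{proof}

\subsection{A normal form from voting}\label{sec:normal}

In Sections~\ref{sec:normal}--\ref{sec:dominance}, $P$ is a program which fits the model and computes $y$ in time $T_0$. We assume $T\ge T_0+3$ and define $k\ge2$ and $\eps$ by \eqref{eq:k}. Implied constants may depend on $P$, $T$ and the task.

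\begin{lemma}\label{lem:contract}
In the coordinates at $[P^\vote]$ we have $h_x(w)=O(|w|^k)$ on the face where the errors in $B_{y(x)}$ vanish.
\end{lemma}

\begin{proof}
The two signs are treated in the same way, so let $y(x)=+$. For the configuration at a time $t\ge T_0$ put
\[
  f_t=c_0(a_-)+s(q_-),\qquad b_t=1-c_0(a_+),\qquad e_t=b_t+1-s(q_+).
\]
Then $f_t,b_t\le e_t$. Also $e_t=O(|w|)$, because it is a polynomial vanishing at $[P^\vote]$. Call a quantity \emph{negligible} if it is $O(|w|\,e_t)$. In particular $e_t^2$ is negligible. We sort the terms of \eqref{eq:step} using \eqref{eq:nu}.
\begin{itemize}[itemsep=1pt]
\item The tuple $(a_+,q_+)$ produces $(a_+,q_+,S)$ exactly, since its errors vanish.
\item The tuples containing neither $a_+$ nor $q_+$ have total weight at most $e_t^2$. They include all the instructions of $P$.
\item The no-op has weight at most $e_t$ and does not move the head. It returns a symbol other than $a_+$, or a state other than $q_+$, with probability at most $e_t$.
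\item The remaining tuples contain exactly one of $a_+$ and $q_+$. Their total weight is at most $e_t$, so replacing their noisy entries by the classical ones is a negligible change.
\end{itemize}
The classical entries of the last group are in the first row and column of Table~\ref{tab:vote}. None moves the head or produces $a_-$ or $q_-$. The written symbol differs from $a_+$ only at $(a_-,q_+)$ and $(a_+,q_-)$, which have total weight at most $f_t$. The new state differs from $q_+$ only at those two tuples and at the tuples $(\sigma,q_+)$ with $\sigma\in\Sigma_0$, which have total weight at most $b_t$.

So the head moves with negligible probability, and $c_0'-\tilde c_0$ is negligible whatever the other squares contain. Up to negligible terms,
\[
  f_{t+1}=0,\qquad b_{t+1}\le f_t,\qquad e_{t+1}\le2f_t+b_t .
\]
Suppose $e_t=O(|w|^r)$. Then $e_{t+1}$ and $e_{t+2}$ are also $O(|w|^r)$. It follows in turn that $f_{t+1}$ and $f_{t+2}$, then $b_{t+2}$, and then $e_{t+3}$ are $O(|w|^{r+1})$. Starting from $r=1$ at time $T_0$, we obtain $h_x\le e_T=O(|w|^k)$.
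\end{proof}

\begin{theorem}\label{thm:normal}
We have $\lambda([P^\vote])\le n+\eps$. For the lookup UTM we also have $\lambda([P^\vote])\ge n$, and near $[P^\vote]$ in $W$
\begin{equation}\label{eq:normal}
  h_x(w)=\ell_{y(x)}(w)\bigl(1+O(|w|)\bigr)+O(|w|^k)\qquad(x\in I).
\end{equation}
In particular $H+|w|^{2k}\asymp\ell_+^2+\ell_-^2+|w|^{2k}$, and the right-hand side depends on neither $P$ nor $y$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:contract}, every fatal syndrome either involves an error in $B_+\cup B_-$ or has total degree at least $k$. So weight $1$ on $B_+\cup B_-$ and weight $1/k$ elsewhere is a cover. Its cost is at most $2n+d/k$, and Theorem~\ref{thm:cover} gives the upper bound.

Now take the lookup UTM and $y(x)=+$. We compute the linear part of $h_x$. For $t\ge T_0$ let $F_t,G_t,N_t,J_t$ be the linear parts of $c_0(a_-)$, $s(q_-)$, $c_0(\Sigma_0)$ and $s(Q_0)$. Divide the errors in $B_+$ into four sums. Let $F$ be the error that writes $a_-$, and $G$ the error that enters $q_-$. Let $N$ be the sum of the errors that write a symbol of $\Sigma_0$ or move the head, and $J$ the sum of those that enter a state of $Q_0$. Moves are counted in $N$ because the classical run has symbols of $\Sigma_0$ on both neighbouring squares.

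To first order only the first row and column of Table~\ref{tab:vote} contribute, and only the verdict tuple is noisy. Hence
\[
  F_{t+1}=F,\quad G_{t+1}=G,\quad N_{t+1}=N+F_t+G_t,\quad J_{t+1}=J+F_t+G_t+N_t .
\]
After three steps the values at time $T_0$ have been forgotten. The linear part of $h_x$ is therefore
\[
  G_T+J_T=J+N+2F+3G=\ell_+ .
\]
The difference between $h_x$ and its value with the errors in $B_+$ set to zero has the form $\sum_{i\in B_+}w_ig_i(w)$ for polynomials $g_i$. Here $g_i(0)\ge1$ is the coefficient of $w_i$ in $\ell_+$. As the $w_i$ are non-negative, this difference is $\ell_+(1+O(|w|))$, and Lemma~\ref{lem:contract} gives \eqref{eq:normal}. Finally, all $2n$ errors in $B_+\cup B_-$ are fatal, which gives the lower bound.
\end{proof}

\subsection{Opaque susceptibilities from voting}

For a component $C$ of the verdict tuple $(a_\pm,q_\pm)$, let $\kappa_C$ be half its dimension and put
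\begin{equation}\label{eq:X}
  X_x^C:=-\kappa_C(\kappa_C+1)\Bigl(\frac{\one[y(x)=\pm]}{\pi_\pm}-1\Bigr)+n\,\kappa_C\Bigl(\frac1{2\pi_{y(x)}}-1\Bigr).
\end{equation}
For every other component put $X_x^C:=0$. Each column of $X$ is a function of $y(x)$ with mean zero under $q$, and $X\neq0$ since one of $\pi_\pm$ is at most $\tfrac12$. So $X$ has rank one.

\begin{theorem}[lookup]\label{thm:opaque}
Suppose $\eps\le1$, and take the uniform prior on the box $[0,\rho]^d$ at $[P^\vote]$. For every sufficiently small $\rho$, the susceptibility matrix of $P^\vote$ satisfies
\[
  \limsup_{\beta\to\infty}\ \sum_C\bigl\|\beta^2\tilde\chi^C-X^C\bigr\|\le10\,n\,\eps .
\]
\end{theorem}

\begin{proof}
Implied constants in this proof do not depend on $\rho$ or $\beta$. Write $\ell_x=\ell_{y(x)}$. By Theorem~\ref{thm:normal} and \eqref{eq:moments},
\begin{equation}\label{eq:energy}
  \beta\,\E[H]\longrightarrow\lambda([P^\vote])\in[n,\,n+\eps].
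\end{equation}

\emph{The other components.} Every error of a verdict component is fatal, so $\lambda_C=\kappa_C$ for these six components, and their sum is $n$. By Lemma~\ref{lem:budget} the remaining $\lambda_C$ sum to at most $\eps$. The same lemma bounds the total contribution of their columns by $2\eps(1+2n+2\eps)\le(4n+6)\eps$.

\emph{The verdict slices.} Let $C$ be a component of $(a_\pm,q_\pm)$. On its slice $h_x=\one[y(x)=\pm]\,\ell_\pm+O(|w|^2)$ and $\ell_\pm\ge|w|$. For small $\rho$ this gives $H\asymp|w|^2$ and $h_x^2=\one[y(x)=\pm]\,H/\pi_\pm+O(H^{3/2})$. By \eqref{eq:moments} we have $\beta^2\E_C[H^{5/2}]\to0$, and so
\begin{equation}\label{eq:slices}
  \beta\,\E_C[H]\to\kappa_C,\qquad
  \beta^2\,\E_C\bigl[H(h_x^2-H)\bigr]\to\kappa_C(\kappa_C+1)\Bigl(\frac{\one[y(x)=\pm]}{\pi_\pm}-1\Bigr).
\end{equation}

\emph{The full expectation.} Let $R_x\ge0$ be the value of $h_x$ with the errors in $B_+\cup B_-$ set to zero. On the box $\partial_ih_x=\partial_i\ell_x+O(\rho)$, so
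\[
  h_x=\ell_x+R_x+O(\rho)(\ell_++\ell_-).
\]
Adding this for one input of each label shows that $\ell_++\ell_-=O(\sqrt H)$ when $\rho$ is small. Hence
\begin{equation}\label{eq:split}
  h_x=\ell_x+R_x+O(\rho\sqrt H),\qquad \ell_x,\ R_x=O(\sqrt H).
\end{equation}
Write $A\lesssim A'$ if $\limsup_{\beta\to\infty}(A-A')\le O(\rho)$, and $A\approx A'$ if this holds in both directions.

For $i\in B_\pm$, integrate $\partial_i(w_ie^{-\beta H})$ over the box. The boundary term at $w_i=0$ vanishes. The one at $w_i=\rho$ is exponentially small in $\beta$, since $H$ is bounded away from zero there, while $Z(\beta)$ decays only polynomially. Thus $\beta\,\E[w_i\partial_iH]\to1$. We also have
\[
  \sum_{i\in B_\pm}w_i\partial_iH=2\sum_{x\in I_\pm}q(x)\,h_x\ell_\pm+O(\rho)H .
\]
Together with \eqref{eq:energy} this gives
\begin{equation}\label{eq:equipartition}
  \sum_{x\in I_\pm}q(x)\,\beta\,\E[h_x\ell_\pm]\approx\frac n2 .
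\end{equation}
By \eqref{eq:split}, $H=\sum_xq(x)h_x(\ell_x+R_x)+O(\rho)H$. Subtracting both cases of \eqref{eq:equipartition} from \eqref{eq:energy} leaves
\begin{equation}\label{eq:residual}
  \sum_xq(x)\,\beta\,\E[h_xR_x]\lesssim\eps .
\end{equation}
Again by \eqref{eq:split}, up to terms $O(\rho)H$,
\[
  |h_x^2-\ell_x^2|\le2h_xR_x,\qquad |h_x\ell_x-\ell_x^2|\le h_xR_x .
\]
The first inequality and \eqref{eq:residual} give $\sum_xq(x)\,\bigl|\beta\E[h_x^2]-\beta\E[\ell_x^2]\bigr|\lesssim2\eps$. The second, with \eqref{eq:equipartition} and \eqref{eq:residual}, gives $\sum_\pm\bigl|\pi_\pm\,\beta\E[\ell_\pm^2]-n/2\bigr|\lesssim\eps$. Adding these and using \eqref{eq:energy},
\begin{equation}\label{eq:global}
  \sum_xq(x)\,\Bigl|\beta\,\E[h_x^2-H]-n\Bigl(\frac1{2\pi_{y(x)}}-1\Bigr)\Bigr|\lesssim4\eps .
\end{equation}

Substituting \eqref{eq:slices} and \eqref{eq:global} in \eqref{eq:chi} gives $\|\beta^2\tilde\chi^C-X^C\|\lesssim4\kappa_C\eps$ for each verdict component. The total over all components is at most $(8n+6)\eps+O(\rho)$. Since $n\ge6$, this is at most $10n\eps$ for small $\rho$.
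\end{proof}

The experiments of \cite{SSMT26} localise with a product of Dirichlet priors, having concentration $\gamma+\alpha$ at each classical value and $\alpha>0$ at each error. Opacity also holds for this prior when the localisation strength $\gamma$ is large.

\begin{proposition}\label{prop:dirichlet}
Fix $\alpha$ and let $\gamma\to\infty$. If $C$ is not a verdict component of $P^\vote$, then $\|\tilde\chi^C\|=O(\gamma^{-2k-2})$, uniformly in $\beta$. For the lookup UTM and fixed $\beta$, the matrix $\gamma^4\tilde\chi$ has a limit which is independent of $P$ and whose row at $x$ depends only on $y(x)$.
\end{proposition}

\begin{proof}
Under the prior, the rescaled errors $\gamma w_i$ converge in law, with all moments, to independent $\mathrm{Gamma}(\alpha)$ variables. On $W$ we have $H=O(|w|^2)$, and on the slice along $C$ we have $H=O(|w|^{2k})$ by Lemma~\ref{lem:contract}. These bounds hold globally by compactness. Reweighting by $e^{-\beta H}$ cannot increase the mean of an increasing function of $H$. So \eqref{eq:column} gives $\|\tilde\chi^C\|=O(\gamma^{-4k}+\gamma^{-2k-2})$, which proves the first claim.

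For the second, $e^{-\beta H}\to1$ boundedly in probability, and $\gamma h_x(w)-\ell_{y(x)}(\gamma w)\to0$ in every $L^p$. The limit of $\gamma^4\tilde\chi$ is therefore \eqref{eq:chi} with each $h_x$ replaced by $\ell_{y(x)}$ and with expectations taken over the Gamma variables.
\end{proof}

\subsection{Error correction from dominance}\label{sec:dominance}

Lower bounds come from two kinds of error that cannot be corrected.

\begin{lemma}\label{lem:fatal}
Let $M$ be a classical solution.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item There are two state components of $W$ all of whose errors are fatal. We call them the \emph{final components}.
\item (lookup) If $[M]\in W^\halt$, then every tuple with a non-terminal state that is consulted on $I$ has an error which is fatal, both in $W^\halt$ and in $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $j$ be the tuple consulted at the last step of the run on $x$. By \eqref{eq:step}, $h_x\ge\nu_j\sum_{q\ne q_{y(x)}}w_{j,Q}(q)$, and $\nu_j=1$ at $[M]$. So every state error of $j$ is fatal. Two inputs with different labels give different tuples, because these tuples produce different states.

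(ii) Suppose $j$ is consulted at some step of the run on $x$, and say $y(x)=+$. The entry $w_{j,Q}(q_-)$ is an error, since otherwise $M$ would reject $x$. After that step $s(q_-)\ge\mu_j\,w_{j,Q}(q_-)$, where $\mu_j=1$ at $[M]$. On $W^\halt$ the lookup step never decreases $s(q_-)$. Hence $h_x\ge\mu_j\,w_{j,Q}(q_-)$ on $W^\halt$, and the error is fatal.
\end{proof}

\begin{theorem}\label{thm:collapse}
The learning coefficient satisfies
\[
  |Q|-1\le\lambda\le|Q|+|\Sigma|+\eps .
\]
Moreover, put $b=|\Sigma|+1+\eps$ and let $M$ be any dominant machine.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For each integer $r\ge1$ there is a set $\mathcal E_r$ of at most $2rb$ errors with the following property. On the face where $\mathcal E_r$ and the errors of the final components vanish, $h_x=O(|w|^{r+1})$ for every $x\in I$.
\item Summing over all components other than the two final ones, and taking a prior as in Lemma~\ref{lem:budget},
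\[
  \sum_C\lambda_C\le b,\qquad \limsup_{\beta\to\infty}\ \beta^2\sum_C\|\tilde\chi^C\|\le2b\,(1+2\lambda).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound on $\lambda$ follows from Theorem~\ref{thm:normal}. By Lemma~\ref{lem:fatal}(i), every cover at a classical solution spends at least $2(|Q|-1)$ on the final components. Theorem~\ref{thm:cover} and Corollary~\ref{cor:classical}(i) give the lower bound.

Let $u$ be a cover of least cost at the dominant machine $M$. Outside the final components it spends at most $2\lambda-2(|Q|-1)\le2b$. Let $\mathcal E_r$ be the set of errors outside the final components with $u_i\ge1/r$, so that $|\mathcal E_r|\le2rb$. A fatal syndrome avoiding $\mathcal E_r$ and the final components involves only errors of weight less than $1/r$. Its degree therefore exceeds $r$, which proves (i).

Each final component has $\lambda_C=(|Q|-1)/2$, so (ii) follows from Lemma~\ref{lem:budget}.
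\end{proof}

Nothing in (i) or (ii) depends on the number of instructions that $M$ executes. In particular, for any $\delta>0$, at most $2+b/\delta$ components of a dominant machine have $\lambda_C\ge\delta$.

\begin{corollary}[lookup]\label{cor:odds}
Let $P_1$ be any program which fits the model and computes $y$ in time less than $T$. Then
\[
  \lambda([P_1^\abs])\ge|Q|-1+\tfrac12U(P_1).
\]
For a smooth positive prior, and small neighbourhoods $N_1$ of $[P_1^\abs]$ and $N$ of $[P^\vote]$,
\[
  \frac{p_\beta(N_1)}{p_\beta(N)}\le\beta^{\,|\Sigma|+1+\eps-U(P_1)/2+o(1)} .
\]
This tends to zero whenever $U(P_1)>2(|\Sigma|+1+\eps)$, however many instructions $P$ uses.
\end{corollary}

\begin{proof}
The code of $P_1^\abs$ lies in $W^\halt$, so Lemma~\ref{lem:fatal}(ii) supplies $U(P_1)$ fatal errors. The final components belong to the verdict tuples and supply $2(|Q|-1)$ more. Apply Theorem~\ref{thm:cover} and compare with Theorem~\ref{thm:normal}.
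\end{proof}

\subsection{Description length from irrevocable verdicts}

In $W^\halt$ every instruction that is used costs at least $\tfrac12$. The ladder shows that it need cost only a constant, although it has $n$ parameters.

\begin{theorem}[lookup]\label{thm:halting}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Suppose $W^\halt$ contains a classical solution, and let $U$ be the least number of tuples with non-terminal state that such a solution consults on $I$. Then $\lambda^\halt\ge U/2$.
\item Let $P$ compute $y$ in time $T_0$. Suppose that $\Sigma$ and $Q$ have room for the tokens of Definition~\ref{def:ladder} and that $T\ge T_0+3n$. Then $\lambda^\halt\le\tfrac92|\Sigma||Q|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Corollary~\ref{cor:classical}(i), Lemma~\ref{lem:fatal}(ii) and Theorem~\ref{thm:cover}.

For (ii), let $M$ be the ladder machine of $P$. From time $T_0+m$ onwards its run on $x$ rests at $(a_m^{y(x)},q_{y(x)})$, so it is a classical solution. Give weight $2^{r-m}$ to each error that writes or enters a token of level $r$, and weight $2^{-m}$ to every other error. There are four tokens of each level, so the total weight on one tuple is at most
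\[
  4\sum_{r=0}^m2^{r-m}+n2^{-m}\le9 .
\]
It remains to show that these weights $u$ form a cover. We use Remark~\ref{rem:order}, and take $y(x)=+$, the other sign being symmetric.

\emph{The wrong verdict is not reached.} We claim that at every time, for every square $i$ and level $r$,
\begin{equation}\label{eq:ladder}
  \ord_uc_i(a_r^-)\ge2^{r-m},\qquad\ord_us(p_r^-)\ge2^{r-m}.
\end{equation}
For $r=0$ this holds because the classical run contains no negative token and all weights are at least $2^{-m}$. For $r\ge1$ we use induction on the time, both functions being zero at the start. The probability of writing or entering a given negative token of level $r$ is a sum of terms $c_0(\sigma)\,s(q)\,v$, where $v$ is an entry of the tuple $(\sigma,q)$. If $v$ is an error, it has weight $2^{r-m}$. If $v$ is the classical value, Definition~\ref{def:ladder} leaves two cases. Either $\sigma$ or $q$ is itself a negative token of level $r$, or $(\sigma,q)=(a_{r-1}^-,p_{r-1}^-)$. In the second case the orders of $c_0(\sigma)$ and $s(q)$ add up to at least $2\cdot2^{r-1-m}$. So every term has order at least $2^{r-m}$. Each new square is a mixture of old squares and the written symbol, which completes the induction. Taking $r=m$ in \eqref{eq:ladder} gives $\ord_us(q_-)\ge1$ at time $T$.

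\emph{Some verdict is reached.} Let $z_t$ be the probability of a non-terminal state at time $t$. Terminal states are never left, and a non-terminal state that reads $a_m^+$ passes to $q_+$ unless an error occurs. Hence
\[
  z_{t+1}\le z_t\,\bigl(1-c_0(a_m^+)+|w|\bigr).
\]
For $t\ge T_0+m$ the second factor is subtraction-free and vanishes at $[M]$, so it has order at least $2^{-m}$. Since $m+2^m\le3n$, there are at least $2^m$ such steps, and $\ord_uz_T\ge1$.

As $h_x=s(q_-)+z_T$ at time $T$, we conclude that $\ord_uh_x\ge1$.
\end{proof}

Now let $I\subseteq\{0,1\}^*$. Fix an optimal universal machine, and let $K(y)$ be the least length of a binary string $\omega$ such that this machine returns $y(x)$ on $(\omega,x)$ for every $x\in I$. Let $\Lambda(y)$ and $\Lambda^\halt(y)$ be the infima of $\lambda$ and $\lambda^\halt$ over all $\Sigma\supseteq\{\blank,0,1\}$, $Q$ and $T$ for which they are defined. By Theorem~\ref{thm:cover} they do not depend on the weights $q(x)$.

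\begin{theorem}[lookup]\label{thm:kolmogorov}
There are constants $c_1,c_2>0$, depending only on the universal machine, such that every target with $K=K(y)\ge2$ satisfies
\[
  c_1\frac{K}{\log K}\le\Lambda^\halt(y)\le c_2\frac{K}{\log K},
  \qquad
  \Lambda(y)\le c_2\sqrt{\frac{K}{\log K}} .
\]
The last bound also holds for the staged UTM.
\end{theorem}

\begin{proof}
Suppose a classical solution in $W^\halt$ consults $U\ge1$ tuples with non-terminal state. These instructions mention $O(U)$ symbols and states, so after renaming they can be listed in $O(U\log(U+1))$ bits. Executing the list on $x$ until it reaches a terminal state returns $y(x)$. So $K=O(U\log(U+1))$, that is, $U=\Omega(K/\log K)$. Theorem~\ref{thm:halting}(i) gives the lower bound.

By Lemma~\ref{lem:packing}, some program with $|\Sigma_0|,|Q_0|\le N$ computes $y$, where $N=O(\sqrt{K/\log K})$. Take $|\Sigma|=|Q|=cN$ for a large absolute constant $c$. This leaves room for the $O(\log(cN))$ tokens, and for large $T$ Theorem~\ref{thm:halting}(ii) gives $\lambda^\halt=O(N^2)$. If instead we add just two symbols and two states, so that the program fits, then Theorem~\ref{thm:normal} gives $\lambda\le2N+5$ for large $T$.
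\end{proof}

\appendix

\section{Details of the encoding}\label{app:packing}

The following lemma combines two classical ideas. An instruction can store logarithmically many bits \cite{Cha66}, and states can be traded for symbols \cite{Sha56}.

\begin{lemma}\label{lem:packing}
If $K=K(y)\ge2$, then $y$ is computed, in some finite time, by a program with $|\Sigma_0|,|Q_0|=O(\sqrt{K/\log K})$.
\end{lemma}

\begin{proof}
Let $\omega$ be a description of $y$ of length $K$. Let $r$ be least with $r4^r\ge K+1$, so that $2^r=O(\sqrt{K/\log K})$. Pad $\omega$ to a string $\omega10\cdots0$ of length $r4^r$, and cut it into blocks $\omega_{ij}\in\{0,1\}^r$ indexed by $i,j\in\{0,1\}^r$.

We build a subroutine that replaces a query $j\#i$ on the tape by $j\#\omega_{ij}$. It reads $j$ from left to right, recording the bits in its state, and overwrites $\#$ with a new symbol $\langle j\rangle$. It then forgets $j$, reads $i$ in the same way, and walks left in a state $\langle i\rangle'$ until it meets the new symbol. The instruction at $(\langle j\rangle,\langle i\rangle')$ restores $\#$, moves right, and enters a printing state labelled $\omega_{ij}$. A printing state writes the first bit of its label, moves right, and passes to the state labelled by the remaining bits. The state with the empty label returns to the caller. Each phase has one state for each binary string of length at most $r$, so the subroutine uses $O(2^r)$ states and $2^r+O(1)$ symbols.

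The program begins by writing $r$ in unary beside its input, which takes $O(r)$ states. The rest is a fixed routine with $O(1)$ states and symbols. It calls the subroutine on every pair $(i,j)$, removes the padding to recover $\omega$, simulates the universal machine on $(\omega,x)$, and halts with the result. Since $I$ is finite, the running time on $I$ is bounded.
\end{proof}

\end{document}
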